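# GUARDED GUMBEL-MAX: OPTIMAL WATERMARKED SPECULATIVE DECODING UNDER KEY REUSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Drafter-invariant speculative decoding keeps a watermark intact while the draft model is retrained, but its efficiency guarantees assume that prompts and drafts are independent of the watermark key. Once the key is reused, neither need be. We determine what can be guaranteed without this assumption, for $K$ drafts whose logits are accurate to $\delta$. Under the Gumbel-max watermark, a user without the key can lower the acceptance probability to $K/m$ with $O(m\log(1/\delta))$ requests. We propose *guarded Gumbel-max sampling*, which is exactly distortion-free and alters at most a fraction $K(2\delta)^{K-1}$ of the Gumbel-max tokens. Its rejection probability is at most $\delta^K$ for every key, prompt and vocabulary. Lower bounds based on Sperner's lemma show that both exponents are optimal over all distortion-free watermarks, and determine the whole trade-off up to logarithmic factors. For $K$ draft sequences with a long enough lookahead, the critical fraction of altered blocks is $\delta^{1+\lfloor\log_2K\rfloor}$.

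## 1 INTRODUCTION

A language model service often watermarks its output and accelerates it at the same time. The Gumbel-max watermark selects each token with numbers computed from a secret key and a few preceding tokens (Aaronson & Kirchner, 2023). Speculative decoding verifies the guesses of a cheap draft model in parallel (Leviathan et al., 2023).

Watermark strength and acceptance can conflict (Hu & Huang, 2024; He et al., 2026). One way to reconcile them is drafter invariance, under which the committed token ignores the draft and the draft only tries to predict it (Daliri et al., 2025; Rowan et al., 2025; Liu et al., 2026). WOSpec (Anonymous, 2027) shows that the watermarked text then survives any online training of the draft, and it recovers acceptance by verifying $K$ drafts.

The speed guarantee is more fragile. It averages over a key that is independent of everything else. WOSpec observes that this fails for a draft trained on watermarked responses, and gives no efficiency guarantee in that case. It also fails for a prompt written after reading an earlier response. We ask: *how much of the watermark must be given up to guarantee the efficiency of drafter-invariant decoding when the key is reused?*

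The obstacle is topological. Any rule that turns distributions into tokens has points where $K+1$ tokens meet, and no list of $K$ drafts is safe there. If the key determines the token, these points stay in place and can be found. Fresh randomness moves them but weakens the watermark. We show that with two or more drafts it is needed only rarely. Our sampler runs a keyed race and a fresh race, and commits the fresh winner only if the two races *together* have more than $K$ contenders.

We make four contributions.

- **Collapse under key reuse.** Every decoder that commits the Gumbel-max token can be made to reject almost always, however accurate its draft (Section 4.1).
- **A guarantee for every key.** Guarded sampling accepts whenever an unwatermarked top-$K$ race would. Its watermark loss decays exponentially in $K$ (Section 4.2).
- **The optimal trade-off.** We prove matching lower bounds for all distortion-free drafter-invariant schemes. They include, to our knowledge, the first bound on how fast rejection can decay with the number of drafts under drafter invariance, even without a watermark (Section 4.3).
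- **Draft sequences.** We find the critical watermark loss for every number of sequences and every lookahead (Section 5).

## 2 RELATED WORK

**Watermarking with speculative decoding.** Hu & Huang (2024) and He et al. (2026) study the trade-off for one draft, and Sander et al. (2026) watermark block verification. Liu et al. (2026) and WOSpec use several drafts. These works average acceptance over the key, whereas we bound it for each key.

**Drafter invariance.** Bavarian et al. (2020) find the optimal worst-case coupling without communication for a single sample. Rowan et al. (2025) give a coupling for lists. Proposing the first $K$ arrivals of a shared race is due to Kobus & Gündüz (2025), and its geometric tail is a form of the Poisson matching lemma (Li & Anantharam, 2021). Zeng & Zanette (2026) build draft trees from the shared noise. The top-$K$ race is our benchmark.

**Adaptive users.** Wang et al. (2026) and Jones et al. (2026) slow speculative decoding with prompts on which the draft performs poorly. Our attack works when the draft is accurate on every prompt. It learns reused randomness, as do watermark stealing (Jovanović et al., 2024) and attacks on sketches (Hardt & Woodruff, 2013).

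**Tools.** Sperner-type arguments bound list sizes in replicable learning (Dixon et al., 2023; Chase et al., 2023), and Mirzakhani & Vondrák (2015) count non-monochromatic cells. We bound how much recoloring is needed to randomize the location of a fully colored cell. Testing a margin before answering recalls propose-test-release (Dwork & Lei, 2009). The correlated Gumbel pair in Section 4.2 is the nested-logit decomposition (Cardell, 1997).

## 3 PROBLEM FORMULATION

**Requests.** Until Section 5 we consider one position with a fixed watermark context. A *request* is a pair of a target distribution $p$ and a draft distribution $q$ on a finite vocabulary $\mathcal W$, with a common support and

$$d(p,q):=\max_v\log\frac{p_v}{q_v}-\min_v\log\frac{p_v}{q_v}\le\delta. \tag{1}$$

That is, the logit errors of the draft lie in an interval of length $\delta$. Proposition 2 explains why accuracy in total variation would not suffice.

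**Gumbel-max watermark.** Let $Z_r(G)=\arg\max_v(\log r_v+G_v)$. The key $\kappa$ supplies a vector $G$ for the context, and the watermarked token is $Z_p(G)$. Over a random key, the $G_v$ are modeled as independent standard Gumbel variables, so $Z_p(G)\sim p$. All requests with this context use the same $G$.

**Definition 1 (Drafter-invariant scheme).** *A $K$-draft scheme commits $Y=f(p,\kappa,\omega)$ and proposes a list $A=g(q,\kappa,\omega)$ with $|A|\le K$. Here $f$ and $g$ are measurable, and $\omega$ is drawn afresh for each request. The scheme rejects if $Y\notin A$. It is distortion-free if $Y\sim p$ over $(\kappa,\omega)$ for every fixed $p$.*

**Watermark loss.** Given a reference token $Y^\kappa(p)$ that depends only on $p$ and $\kappa$, the *loss* is

$$\alpha=\sup_p\Pr_{\kappa,\omega}[Y\ne Y^\kappa(p)]. \tag{2}$$

Our constructions use the reference $Z_p(G)$. The mean of any $[0,1]$-valued detector score is then within $\alpha$ of its Gumbel-max value.

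Our general lower bounds allow any reference, including the most likely token given the key. For that reference, $\Pr[Y\ne Y^\kappa]\le H(Y\mid\kappa)=H(p)-I(Y;\kappa)$. These bounds therefore also hold when $\alpha$ is the largest deficit in the watermark strength $I(Y;\kappa)$ of He et al. (2026).

**Problem: efficiency under key reuse.** With suprema over requests, define

$$\rho_0=\sup_{p,q}\Pr_{\kappa,\omega}[Y\notin A],\qquad \rho(\kappa)=\sup_{p,q}\Pr_\omega[Y\notin A],\qquad \rho=\sup_\kappa\rho(\kappa). \tag{3}$$

Existing analyses control $\rho_0$. A bound on $\rho\ge\rho_0$ also covers prompts and drafts that depend on the key. We study two questions. *(Q1)* How large is $\rho$ when the watermark is kept in full? *(Q2)* What is the smallest $\rho$ attainable with loss $\alpha$?

## 4 WATERMARKED SPECULATIVE DECODING UNDER KEY REUSE

### 4.1 Gumbel-Max Sampling with a Reused Key

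**Proposition 1 (Collapse).** *Let $\delta\le\frac12$ and $m\le|\mathcal W|$, and suppose that $Y=Z_p(G)$. A user who sees only committed tokens can, after $O(m\log(1/\delta))$ requests in expectation, produce indefinitely many random requests that every list rule accepts with probability at most $K/m$.*

The user finds an $m$-fold tie by bisection and then breaks it at random (Appendix A.2). This answers (Q1) for the Gumbel-max watermark, and in particular for WOSpec. Halving the draft error costs the user only about $m$ more requests.

### 4.2 Guarded Gumbel-Max Sampling

For $v$ in the support of $r$, define its gap and the set of *contenders* at margin $\lambda$:

$$\operatorname{gap}_r^G(v)=\max_w(\log r_w+G_w)-(\log r_v+G_v),\qquad N_r(G,\lambda)=\{v:\operatorname{gap}_r^G(v)\le\lambda\}.$$

**Lemma 1 (Contenders).**

*(a) For every $G$, $|\operatorname{gap}_p^G(v)-\operatorname{gap}_q^G(v)|\le d(p,q)$.*

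*(b) For standard Gumbel $G$, the set $N_r(G,\lambda)$ is distributed as the set of values of $M$ independent draws from $r$. Here $M$ is independent of the draws and $\Pr[M>k]=(1-e^{-\lambda})^k$.*

A natural repair switches to fresh numbers when the keyed race has more than $K$ contenders. The user then moves to the boundary of this test. There the drafter cannot tell which race will be used, and must cover $K$ keyed contenders as well as the fresh ones. We instead count the contenders of both races. This removes the problem at the boundary, and the symmetry of the test makes the sampler exactly distortion-free.

**Construction.** The basic version uses the keyed vector $G$ and an independent fresh Gumbel vector $\tilde G$. To cover the whole trade-off we allow them to be correlated. For $s\in(0,1]$, set

$$G_v=s(\log T_v+G'_v),\qquad \tilde G_v=s(\log T_v+G''_v). \tag{4}$$

All variables on the right are independent, $G'_v$ and $G''_v$ are standard Gumbel, and $T_v$ is positive stable with $\mathbb E e^{-\lambda T_v}=e^{-\lambda^s}$. The key supplies $(T,G')$, and $\omega=G''$. The case $s=1$, where $T_v=1$, is the basic version.

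> **Algorithm 1: Guarded Gumbel-max sampling**
>
> **Draft.** Let $C_q=N_q(G,\delta)\cup N_q(\tilde G,\delta)$.
> If $|C_q|\le K$, propose $C_q$.
> Otherwise propose the $K$ tokens with the largest $\log q_v+\tilde G_v$.
>
> **Verify.** Let $C_p=N_p(G,2\delta)\cup N_p(\tilde G,2\delta)$.
> If $|C_p|\le K$, commit $Z_p(G)$.
> Otherwise commit $Z_p(\tilde G)$.

**Theorem 1 (Guarded sampling).** *For every vocabulary, Algorithm 1 has the following properties.*

*(i) It is drafter invariant and distortion-free.*

*(ii) For every key and request, it rejects with probability at most $(1-e^{-d(p,q)/s})^K$. Hence $\rho\le(\delta/s)^K$.*

*(iii) If $s=1$, then $\alpha\le K(1-e^{-2\delta})^{K-1}$. If $2\delta\le s\le1$, then $\alpha\le(3K+2)\,s\,(4\delta)^{K-1}$.*

*Proof sketch.* Full proofs are in Appendix A. Exchanging $G$ and $\tilde G$ preserves their joint law and the set $C_p$, which gives (i). For (ii), the set $C_q$ contains both possible winners. If it is too large to propose, then so is $C_p\supseteq C_q$, and the drafter knows that the fresh race decides. For (iii), $K+1$ contenders in two races require at least $K-1$ near-ties.

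For example, take $\delta=0.1$, $K=6$ and $s=1$. At most $0.12\%$ of the watermarked tokens are altered, and the rejection probability is below $10^{-6}$ for every key.

**Implication for online learning.** Part (ii) uses only the randomness of the current $\omega$. It therefore holds conditionally on the whole past, even if the draft was trained on watermarked text and the user knows the key. The margin in the sampler stays fixed across draft updates, so the text is unaffected by them. The rejection bound still improves as training reduces $d(p,q)$.

### 4.3 Optimality

In this section $K\ge1$, $|\mathcal W|>K$ and $\delta\le\frac12$. We write $\bar\delta=\delta/\log(1/\delta)$. The constants $c,C>0$ depend only on $K$.

**Theorem 2 (Lower bounds).** *Every distortion-free $K$-draft scheme satisfies the following.*

*(i) (Price of invariance.) $\rho_0\ge c\,\bar\delta^K$.*

*(ii) (Price of key reuse.) For any reference token and at least half of the keys,*
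$$\rho(\kappa)\ge c\min\{1,(\bar\delta^K/\alpha)^K\}.$$

*(iii) (Gumbel-max reference.) If $Y^\kappa=Z_p(G)$ and $\alpha\le c\,\delta^{K-1}$, then $\rho\ge c\min\{1,(\delta^K/\alpha)^K\}$.*

*Proof sketch.* Color a grid of logit vectors by the committed token. Sperner's lemma gives an odd number of cells with $K+1$ colors, and each such cell forces a rejection. For (ii), cut the grid into boxes of side $\ell$. If no cell is likely to be fully colored, then for some union of boxes the parity of the number of such cells is uncertain given the key. This parity is determined by the colors on the walls, so some wall color is uncertain as well. The walls can be shifted in $\ell$ ways, and every shift costs watermark strength.

**Corollary 1 (The trade-off).** *Let $\rho^*(\alpha)$ be the infimum of $\rho$ over all distortion-free $K$-draft schemes with loss at most $\alpha$. With $\Phi(x,\alpha)=\min\{1,\max\{x^K,(x^K/\alpha)^K\}\}$,*

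$$c\,\Phi(\bar\delta,\alpha)\le\rho^*(\alpha)\le C\,\Phi(\delta,\alpha). \tag{5}$$

This answers (Q2). Up to logarithmic factors there are three regimes.

| Watermark loss | Optimal rejection probability |
|---|---|
| $\alpha\le\delta^K$ | constant |
| $\delta^K\le\alpha\le\delta^{K-1}$ | $(\delta^K/\alpha)^K$ |
| $\alpha\ge\delta^{K-1}$ | $\delta^K$, as without a watermark |

With one draft, optimal efficiency costs a constant fraction of the Gumbel-max tokens. With two or more, the cost vanishes as the draft becomes accurate.

Part (i) is a cost of drafter invariance itself. Without invariance, two independent samples from $q$ can be verified with no rejections exactly when $p(S)\le1-(1-q(S))^2$ for all $S\subseteq\mathcal W$ (Khisti et al., 2025). This holds if $d(p,q)\le\log2$: the odds of the left side are then at most twice those of $q(S)$, and the odds of the right side are at least that large.

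## 5 DRAFT SEQUENCES WITH LOOKAHEAD

Applying Algorithm 1 at every node of a draft tree gives up to $K$ children per node. We now restrict the whole tree to $K$ sequences of length $L$, as in WOSpec.

**Setup.** A request consists of distributions $p_u,q_u$ that satisfy Eq. (1) at every prefix $u$ of length less than $L$. The context of $u$ selects a keyed vector $G_u$. A context repeated within a response uses independent fallback numbers, so successive vectors along a response are independent.

The sampler must be *causal*: its token at $u$ uses only $\kappa$, $\omega$, $u$ and the target distributions on the path to $u$, including $p_u$. Now $Y$ is a block of $L$ tokens, $A$ is a list of $K$ blocks, and the reference is the Gumbel-max block. Eqs. (2) and (3) are otherwise unchanged.

The *excess* of a path in a rooted tree is the sum, over its internal nodes, of the number of children minus one. Let $j=j(K,L)$ be the least integer such that some tree of depth at most $L$, with all path excesses at most $j$, has more than $K$ leaves.

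Clearly $j(K,1)=K$. Since $k\le2^{k-1}$, a tree with excesses at most $e$ has at most $2^e$ leaves, and the complete binary tree attains this. Hence $j=1+\lfloor\log_2K\rfloor$ whenever $L>\log_2K$.

**Theorem 3 (Critical loss for blocks).** *Let $\delta\le\frac12$.*

*(i) For every $h\ge\delta$ and every vocabulary, there is a causal distortion-free scheme with*
$$\alpha\le(4Lh)^j,\qquad \rho\le L\delta+2KL\delta/h.$$

*(ii) For a vocabulary that is large enough in terms of $K$ and $L$, every causal scheme with $\alpha\le c_{K,L}\,\delta^j$ has $\rho\ge2^{-j-2}$.*

As $\delta\to0$, rejections can thus be made to vanish with any loss $\alpha\gg\delta^j$, and with no loss $\alpha\ll\delta^j$. For the parameters of WOSpec, $K=6$ and $L=5$, the critical loss is $\delta^3$.

To decode a response, cut it into blocks of $L$ positions, each followed by one Gumbel-max bonus token. A rejection costs at most $L$ further steps. These $L+1$ tokens therefore take at most $1+L\rho$ verification steps in expectation, for every key and prompt.

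**Limitations.** Eq. (1) is a strong requirement on the draft, but it cannot be replaced by accuracy in total variation.

**Proposition 2 (Total variation is not enough).** *Let $2\le m\le|\mathcal W|$, and allow all pairs with $D_{\mathrm{TV}}(p,q)\le1/m$. Then every $K$-draft scheme has $\rho\ge1-\alpha-mK/(|\mathcal W|-m+1)$.*

Our attacks assume that prompts can steer the logits of a few tokens, and we do not measure how well this can be done on real models. The lower bounds concern samplers that keep no state across requests. They are tight for fixed $K$ and $L$ as $\delta\to0$. For $L\ge2$ we locate the threshold but not the whole curve.

## 6 CONCLUSION

Drafter invariance protects the watermarked text under key reuse, but it does not protect the decoding speed. A symmetric test on two races restores the acceptance of fresh randomness for every key. With $K$ drafts it alters a fraction $O(\delta^{K-1})$ of the watermarked tokens, and no drafter-invariant scheme achieves this acceptance with a better exponent.

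## A PROOFS

Throughout, ties are broken by a fixed order of the vocabulary.

### A.1 Proof of Lemma 1

(a) Passing from $q$ to $p$ shifts every score $\log q_v+G_v$ by an amount in one interval of length $d(p,q)$. The maximum score shifts by an amount in the same interval. Their difference therefore changes by at most $d(p,q)$.

(b) Give the points of a unit-rate Poisson process independent marks with law $r$. The first arrival times of the marks $v$ are independent $\mathrm{Exp}(r_v)$ variables, as are the $e^{-G_v}/r_v$. Under this identification, $N_r(G,\lambda)$ is the set of marks seen by time $e^\lambda t_1$, where $t_1\sim\mathrm{Exp}(1)$ is the first arrival.

The number $M$ of points up to that time is independent of the marks. Given $t_1$, the count $M-1$ is Poisson with mean $(e^\lambda-1)t_1$. It is therefore geometric with mean $e^\lambda-1$, which gives the stated tail. □

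### A.2 Proof of Proposition 1

Use the tokens $0,\dots,m-1$ and put $\theta_v^*=G_0-G_v$. A request with $p=q$ supported on $\{0,v\}$ and log-odds $\theta$ for $v$ reveals on which side of $\theta_v^*$ the value $\theta$ lies.

Since $\theta_v^*$ is logistic, a search through the integers places it in a unit interval after $O(1)$ requests in expectation. Bisection then gives $\hat\theta_v$ with $|\hat\theta_v-\theta^*_v|<\delta/2$ after $O(\log(1/\delta))$ more. Set $\hat\theta_0=0$.

Let $q$ have logits $\hat\theta$. Any two of the scores $\hat\theta_v+G_v$ differ by less than $\delta$. Choose $v$ uniformly, and obtain $p$ by raising its logit by $\delta$. Then $d(p,q)\le\delta$ and $Y=v$. The list is independent of $v$, so it contains $v$ with probability at most $K/m$. □

### A.3 Proof of Theorem 1

**Part (i).** Verification does not use $q$, so the scheme is drafter invariant. By Eq. (4),
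$$\Pr[e^{-G_v}>x]=\mathbb E e^{-x^{1/s}T_v}=e^{-x},$$
so $G$ is a standard Gumbel vector. The pair $(G,\tilde G)$ is exchangeable, and the event $F=\{|C_p|>K\}$ is invariant under the exchange. Hence

$$\Pr[Y=v]=\Pr[Z_p(G)=v,F^c]+\Pr[Z_p(\tilde G)=v,F]=\Pr[Z_p(G)=v]=p_v.$$

**Part (ii).** Fix the key and the request, and let $d=d(p,q)\le\delta$. By Lemma 1(a), both $Z_p(G)$ and $Z_p(\tilde G)$ lie in $C_q$, and $C_q\subseteq C_p$.

If $|C_q|\le K$, there is no rejection. Otherwise $|C_p|>K$, so $Y=Z_p(\tilde G)\in N_q(\tilde G,d)$. The list then consists of the top $K$ tokens of the fresh race, so a rejection requires $|N_q(\tilde G,d)|>K$.

Given the key, $N_q(\tilde G,d)=N_r(G'',d/s)$ with $r_v\propto q_v^{1/s}T_v$. Lemma 1(b) gives the bound.

**Part (iii).** The loss is at most $\sup_p\Pr[F]$. Given $T$, the two races are independent Gumbel races for $P_v\propto p_v^{1/s}T_v$, with margin $\lambda=2\delta/s$. By Lemma 1(b), $C_p$ is distributed as the set of values of $M+M'$ draws from $P$. Here $M-1$ and $M'-1$ are independent geometric variables with mean $e^\lambda-1$, independent of $T$ and of the draws.

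If $X,X'$ are independent nonnegative integer variables whose tails $\Pr[\,\cdot\ge k]$ are at most $x^k$, a union bound gives

$$\Pr[X+X'\ge k]\le(k+1)x^k. \tag{6}$$

The event $F$ requires $(M-1)+(M'-1)\ge K-1$, which proves the claim for $s=1$.

For $s<1$ we use the following fact (Pitman, 2006, Chapters 3 and 4). Sample the jumps of an $s$-stable subordinator on $[0,1]$ with replacement, proportionally to their sizes. If the first $i$ samples contain $k$ distinct jumps, then the next one is new with probability $ks/i\le s$.

The variables $p_v^{1/s}T_v$ are distributed as the increments of this subordinator over disjoint intervals of lengths $p_v$. A draw from $P$ is thus obtained by sampling a jump and reporting its interval. It follows that $|C_p|-1$ is stochastically dominated by $\mathrm{Bin}(M+M'-1,s)$. This is also true for $s=1$.

This binomial variable has the law of $B+X+X'$, where the three terms are independent, $B$ is Bernoulli($s$), and $X,X'$ are geometric with mean $s(e^\lambda-1)$. If $2\delta\le s$, then $\lambda\le1$ and this mean is at most $4\delta$. The tails of $X$ and $X'$ are then at most $(4\delta)^k$. By Eq. (6) and $4\delta\le2s$,

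$$\Pr[F]\le sK(4\delta)^{K-1}+(K+1)(4\delta)^K\le(3K+2)\,s\,(4\delta)^{K-1}.\qquad\square$$

### A.4 A Parity Lemma

Triangulate $\mathbb R^K$ by the *cells* with vertices $z,\ z+e_{\pi(1)},\ \dots,\ z+e_{\pi(1)}+\dots+e_{\pi(K)}$, where $z\in\mathbb Z^K$ and $\pi$ is a permutation. Each unit cube contains $K!$ cells.

Given a coloring of the lattice points by $\{0,\dots,K\}$, call a cell *rainbow* if it has all $K+1$ colors. A coloring is *admissible* for a lattice box $\prod_i[a_i,b_i]$ if, for each $i$, color $i$ is absent from the face $z_i=a_i$ and color $0$ is absent from the face $z_i=b_i$. The next statement is a standard form of the cubical Sperner lemma (Kuhn, 1960).

**Lemma 2.** *(a) The parity of the number of rainbow cells in a finite union $\Omega$ of unit cubes is determined by the colors on $\partial\Omega$. (b) For a box with an admissible coloring, this number is odd.*

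*Proof.* (a) A rainbow cell has exactly one facet colored $\{1,\dots,K\}$, and every other cell has zero or two. Interior facets belong to two cells. The parity thus equals that of the number of such facets on $\partial\Omega$.

(b) Map a vertex of color $i\ge1$ to $e_i$ and a vertex of color $0$ to $-\sum_ie_i$. Extend this affinely on cells to a map $\varphi$. It has one nondegenerate zero inside each rainbow cell and no other zeros.

Admissibility gives $\varphi_i\le0$ on the face $z_i=a_i$ and $\varphi_i\ge0$ on the face $z_i=b_i$. The linear homotopy from $\varphi$ to $z\mapsto z-\text{center}$ therefore has no zero on the boundary. So $\varphi$ has degree one, and its number of zeros is odd. □

### A.5 Proof of Theorem 2 and Corollary 1

Use the tokens $0,\dots,K$. For $z\in\mathbb Z^K$ let $p^z_v\propto e^{\delta z_v}$, with $z_0=0$. Define the colorings
$$\chi(z)=f(p^z,\kappa,\omega),\qquad \chi^\kappa(z)=Y^\kappa(p^z).$$
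By distortion-freeness, $\chi$ takes values in $\{0,\dots,K\}$ almost surely. We may assume the same of $\chi^\kappa$ without increasing the loss.

Two vertices of a cell differ, up to sign, by a 0–1 vector, so they form a request. Let $q$ correspond to a fixed vertex of a cell $\sigma$, and $p$ to a uniformly random vertex. If $\sigma$ is rainbow for $\chi$, the list misses one of its colors. Hence

$$\Pr_{\kappa,\omega}[\sigma\text{ rainbow}]\le(K+1)\rho_0,\qquad \Pr_\omega[\sigma\text{ rainbow}]\le(K+1)\rho(\kappa). \tag{7}$$

Let $B=[-n,n]^K$. Let $E$ be the event that some lattice point $z\in B$ receives a color whose $p^z$-probability is at most $e^{-\delta(n-1)}$. By distortion-freeness,
$$\Pr[E]\le(K+1)(2n+1)^Ke^{-\delta(n-1)}.$$
We can therefore fix $n$ with $2\le n\le C/\bar\delta$ and $\Pr[E]\le1/24$. Outside $E$, all lattice points of $B$ satisfy

$$z_i\le-(n-1)\ \Rightarrow\ \chi(z)\ne i,\qquad z_i\ge n-1\ \Rightarrow\ \chi(z)\ne0. \tag{8}$$

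**Part (i).** Outside $E$, the coloring $\chi$ is admissible for $B$. By Lemma 2(b), one of the $K!(2n)^K$ cells is rainbow. Eq. (7) gives $(K+1)!\,(2n)^K\rho_0\ge23/24$.

**Part (ii).** *Step 1: typical keys.* Define
$$D(\kappa)=\sum_{z\in B\cap\mathbb Z^K}\Pr_\omega[\chi(z)\ne\chi^\kappa(z)],\qquad \ell=\lfloor12K\alpha(2n+1)^K\rfloor+1.$$
Then $\mathbb ED\le\alpha(2n+1)^K<\ell/(12K)$. By two applications of Markov's inequality, at least half of the keys satisfy

$$D(\kappa)<\frac{\ell}{3K}\qquad\text{and}\qquad\Pr_\omega[E]\le\frac16. \tag{9}$$

Fix such a key. Suppose, for a contradiction, that every cell of $B$ is rainbow with probability at most $1/(6K!\,\ell^K)$.

*Step 2: a common boundary.* In both $\chi$ and $\chi^\kappa$, recolor each lattice point $z\in\partial B$ by $\arg\max_{0\le v\le K}z_v$. Call the results $\psi$ and $\psi^\kappa$. Both are admissible for $B$, they agree on $\partial B$, and $\psi^\kappa$ is deterministic.

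Outside $E$, the coloring $\psi$ also satisfies Eq. (8), so no cell touching $\partial B$ is rainbow for $\psi$. Every rainbow cell of $\psi$ is then a rainbow cell of $\chi$.

*Step 3: an uncertain parity.* Fix $a\in\{0,\dots,\ell-1\}$. The walls $\{z_i\equiv a\bmod\ell\}$, $1\le i\le K$, cut $B$ into boxes with at most $K!\,\ell^K$ cells each. By Step 2, each box contains a rainbow cell of $\psi$ with probability at most $\frac16+\frac16$.

Start with an empty region and add these boxes one at a time. Consider the probability that the region contains an odd number of rainbow cells of $\psi$. It starts at $0$, ends at $1$ by Lemma 2(b), and changes by at most $\frac13$ per box. For some region $\Omega$ it therefore lies in $[\frac13,\frac23]$.

With probability at least $\frac13$, the parities of $\psi$ and $\psi^\kappa$ on $\Omega$ differ. By Lemma 2(a), the two colorings then differ at a lattice point of $\partial\Omega$. This point is not on $\partial B$, so it lies on a wall, and $\chi\ne\chi^\kappa$ there. The points on the walls of shift $a$ thus contribute at least $\frac13$ to $D(\kappa)$.

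*Step 4: summing over shifts.* A lattice point lies on the walls of at most $K$ shifts. Hence $KD(\kappa)\ge\ell/3$, which contradicts Eq. (9). By Eq. (7),
$$\rho(\kappa)\ge\frac1{6(K+1)!\,\ell^K}.$$
Since $\ell\le1+C\alpha/\bar\delta^K$, the claim follows.

**Part (iii).** With a probability $\gamma>0$ that depends only on $K$, the key satisfies $|G_v-G_0|\le1$ for $v=1,\dots,K$. Fix such a key and put $z^*_v=(G_0-G_v)/\delta$. Almost surely $z^*$ lies in the interior of a unit cube $Q_0$. Let $Q_r$ be $Q_0$ enlarged by $r$ layers in every direction.

The coloring $\chi^\kappa$ is admissible for each $Q_r$, because token $0$ beats token $i$ when $z_i<z_i^*$ and loses to it when $z_i>z_i^*$.

Put $\ell=\lfloor2\alpha(5/\delta)^K/\gamma\rfloor+1$. If $\alpha\le c\,\delta^{K-1}$ with $c$ small enough, then $\ell\le1/\delta$. So $Q_{\ell-1}$ lies in the fixed box $[-2/\delta,2/\delta]^K$, which has at most $(5/\delta)^K$ lattice points.

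Suppose that $(K+1)!\,(2\ell)^K\rho\le\frac12$. By Eq. (7), with probability at least $\frac12$ the coloring $\chi$ has no rainbow cell in $Q_{\ell-1}$. By Lemma 2(b), it then differs from $\chi^\kappa$ on each of the $\ell$ disjoint boundaries $\partial Q_0,\dots,\partial Q_{\ell-1}$. Averaging over the key gives $\gamma\ell/2\le\alpha(5/\delta)^K$, contrary to the choice of $\ell$. Hence $\rho>1/(2(K+1)!\,(2\ell)^K)$, as required. □

**Corollary 1.** The lower bound combines parts (i) and (ii). For the upper bound, put
$$s=\min\Big\{1,\ \frac{\alpha}{(3K+2)(4\delta)^{K-1}}\Big\}.$$
If $s\ge2\delta$, apply Theorem 1. Otherwise $\Phi(\delta,\alpha)\ge c$, and plain Gumbel-max sampling suffices. □

### A.6 Proof of Theorem 3

**Part (i).** *The scheme.* Draw an independent fresh Gumbel vector $\tilde G_u$ for every node, and one threshold $\tau$ uniform on $[h,2h]$. Suppose the path from the root to $u$ has $t$ nodes, including both ends. For $r\in\{p,q\}$, collect all gaps under $r$ in both races at these nodes. Let $\Gamma_r(u)$ be the $(2t+j)$-th smallest of them, or $\infty$ if there are fewer.

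Each further node adds at least two zero gaps, so $\Gamma_r$ is non-increasing along paths. By Lemma 1(a), $\Gamma_p(u)$ and $\Gamma_q(u)$ differ by at most $\delta$ or are both infinite.

- The sampler commits $Z_{p_u}(G_u)$ if $\Gamma_p(u)>\tau$, and $Z_{p_u}(\tilde G_u)$ otherwise.
- The drafter gives $u$ the children $N_{q_u}(G_u,\delta)$ if $\Gamma_q(u)>\tau$, and the single child $Z_{q_u}(\tilde G_u)$ otherwise.

We call the two cases the keyed mode and the fresh mode.

*Number of sequences.* On a path of the draft tree, the keyed nodes form an initial segment, say of $t$ nodes. Since $\tau\ge\delta$, fewer than $2t+j$ gaps on this segment are at most $\delta$. At least $t$ of them belong to the fresh races. The excess of the path is therefore less than $j$, and the tree has at most $K$ leaves.

*Distortion and loss.* Fix $p$. Given $\tau$ and the races at earlier nodes of the sampled path, $G_u$ and $\tilde G_u$ are independent standard Gumbel vectors, and the sampler's test is symmetric in them. As in Theorem 1(i), the next token has law $p_u$.

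If the sampler ever uses the fresh mode, then the $2L$ races on its path have at least $j$ contenders at margin $2h$ besides their winners. There are at most $(2L)^j$ ways to distribute $j$ such contenders among the races. By Lemma 1(b) and successive conditioning, each way has probability at most $(2h)^j$. Hence $\alpha\le(4Lh)^j$.

*Rejection.* Fix all keyed vectors and the request. Let $\mathcal U$ be the set of nodes of depth less than $L$ that the drafter would reach through keyed expansions alone if $\tau$ were $h$. This set is independent of $\tau$ and has at most $KL$ elements. It contains the corresponding set for every $\tau\ge h$.

Except with probability $2KL\delta/h$, we have $|\Gamma_q(u)-\tau|>\delta$ for all $u\in\mathcal U$. The sampler and the drafter then choose the same mode at every node of $\mathcal U$.

At each node of the sampled path, $\tilde G_u$ is independent of the choices that led there. By Lemma 1, the fresh winners under $p_u$ and $q_u$ differ with probability at most $\delta$. They thus agree along the whole path except with probability $L\delta$.

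Suppose that neither exception occurs. While the mode is keyed, the committed token is a child in the draft tree, by Lemma 1(a). The sampler and the drafter switch to the fresh mode at the same node, if at all. By monotonicity both remain in it, and they choose the same tokens. So $Y\in A$.

**Part (ii).** Take a tree as in the definition of $j$, with $b>K$ leaves. Label its edges by distinct tokens that do not occur in the context of the root, so that no context repeats. Below its leaves, let $p=q$ be point masses on a fixed token.

At an internal node with $k$ children, let $q$ be supported on these children, with the logits at which they tie in the keyed race. Measured relative to the first child, these logits form a vector $\theta^*_u\in\mathbb R^{k-1}$. Give $p$ the logits $\theta_u^*+\xi_u$, where the $\xi_u$ are independent and uniform on $[-\delta/2,\delta/2]^{k-1}$. This is a valid request.

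The keyed winner at $u$ is $\arg\max(0,\xi_u)$, so each child wins with probability at least $2^{-(k-1)}$. The reference block is thus independent of $(q,\kappa,\omega)$ and reaches each leaf with probability at least $2^{-j}$. The list omits a leaf, so $\Pr[Y^\kappa\notin A\mid\kappa]\ge2^{-j}$.

Choose $R=R(K,L)$ so that the event $H=\{\|\theta^*_u\|_\infty\le R\text{ for all }u\}$ has probability at least $\frac12$. Fix a leaf, with block $y$ and path excess $e\le j$. By causality, the event $E_y=\{Y^\kappa=y,\ Y\ne y\}$ depends on $p$ only through the $e$ logits $\theta$ on this path. For each fixed $\theta$, it has probability at most $\alpha$ over $(\kappa,\omega)$.

Given a key in $H$, our random $\theta$ has density at most $\delta^{-e}$ and lies in $[-R-1,R+1]^e$. By Fubini's theorem,

$$\Pr[E_y\cap H]\le\delta^{-e}\int_{[-R-1,R+1]^e}\Pr_{\kappa,\omega}[E_y(\theta)]\,d\theta\le\Big(\frac{2R+2}{\delta}\Big)^j\alpha.$$

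Summing over the leaves gives $\rho\ge2^{-j-1}-b\,((2R+2)/\delta)^j\alpha$, which proves the claim. □

### A.7 Proof of Proposition 2

Let $S$ be a uniformly random $m$-subset of $\mathcal W$, and let $p$ be uniform on $S$. As in Appendix A.5, the reference token may be taken in $S$; for a scheme that is not distortion-free we assume this. Let $q$ be uniform on $S\setminus\{Y^\kappa(p)\}$, so that $D_{\mathrm{TV}}(p,q)=1/m$.

Write $A(S')$ for the list proposed when the draft is uniform on $S'$. Acceptance requires either $Y\ne Y^\kappa$, or $v\in A(S\setminus\{v\})$ for some $v\in S$. The first event has probability at most $\alpha$.

For the second, let $v$ be a uniformly random element of $S$. Given $S\setminus\{v\}$, $\kappa$ and $\omega$, it is uniform on $|\mathcal W|-m+1$ tokens. It therefore lies in $A(S\setminus\{v\})$ with probability at most $K/(|\mathcal W|-m+1)$. A union bound over the $m$ elements of $S$ completes the proof. □
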